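\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KM}{\mathcal{K}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Vobl}{V^{\mathrm{obl}}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Beyond the Staircase Mechanism: Optimal Private Sums in High Dimension for Databases of Subexponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least error of any $\e$-differentially private mechanism for two basic $d$-dimensional queries, to leading order as $d\to\infty$. The database has at most $n$ records, where $n$ is public, $n\e/d\to\infty$ and $\ln n=o(d)$. For $\e=o(d)$, the optimal $\ell^2$ error for a sum of vectors in the Euclidean unit ball is $(0.4023\ldots+o(1))\,d/\e$, and the optimal $\ell^\infty$ error for a sum of vectors in $[-1,1]^d$ is $(\ln 2+o(1))\,d/\e$. In both cases the best mechanism that sees only the query output has error $(1+o(1))\,d/\e$. Thus the staircase and $K$-norm mechanisms are not asymptotically optimal, and the optimal noise must depend on the individual records. We also solve the Euclidean problem for $\e=\Theta(d)$, obtain a constant-factor gain for $\e=o(d)$ in every family of norms with a common modulus of uniform smoothness, and give a weighted $\ell^2$ cost for which the gain is $\Omega(\log d)$ when $\e\le1$ and $2d/\e\le n\le e^{\sqrt d/100}$. When $\e=O(d)$ and $n\e/d$ is superexponential in $d$, the staircase mechanism is again asymptotically optimal for error measured in the sensitivity norm. Our mechanisms are not claimed to be computationally efficient.
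\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \cite{DMNS06} limits how much one record can change the distribution of a released statistic. A basic problem is to find the mechanism with the least error under this constraint.

For vector-valued queries, this problem has been solved within a natural class. Geng and Viswanath \cite{GV13b} consider noise that is independent of the query output, and prove that a staircase-shaped density is optimal in two dimensions for $\ell^1$ sensitivity and $\ell^1$ cost. Their theorem has since been extended to all dimensions and all norms \cite{KSW25,MDA26}. For a sum of vectors of norm at most one and $\e=o(d)$, the resulting error is $(1+o(1))d/\e$, as it is for the $K$-norm mechanism \cite{HT10}. One might expect nothing better to be possible once the database is much larger than the noise. Indeed, on databases of unbounded size, a mechanism for a linear query gains nothing from looking past the query output \cite{BDKT12}.

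In this work we show that this expectation fails throughout the range
\[
d/\e\ \ll\ n\ \le\ e^{o(d)}
\]
of database sizes, and we find the true optimum in two central cases. For $\e=o(d)$ the leading terms are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Records & Error & Mechanisms that see only the sum & All mechanisms\\
\hline
Euclidean unit ball & $\ell^2$ & $d/\e$ & $0.4023\ldots\, d/\e$\\
$[-1,1]^d$ & $\ell^\infty$ & $d/\e$ & $(\ln 2)\, d/\e$\\
\hline
\end{tabular}
\end{center}
In the first row the mean squared error falls by a factor of more than six. In the second row the classical packing lower bound turns out to be exact, constant included. When the cost is not the sensitivity norm, the gain can grow with the dimension.

The Euclidean case shows where the gain comes from. Additive noise of length $r$ must be prepared for $k$ new records that point along the noise, which move the output to distance $r+k$. But a database of subexponential size rarely contains even one record that is correlated with a random direction. A mechanism that sees the records can discard such directions at almost no cost. Then $k$ new records move the output only to distance about $\sqrt{r^2+k^2}$. We build a staircase density whose steps follow this slower growth and depend on the database.

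\subsection{Related Work}

The staircase mechanism for a scalar query is derived in \cite{GV13a}, and for two dimensions in \cite{GV13b}. Kulesza, Suresh and Wang \cite{KSW25} and Melbourne, Diaz and Asoodeh \cite{MDA26} prove its optimality among additive mechanisms for general norms. Hardt and Talwar \cite{HT10} introduce the $K$-norm mechanism and packing lower bounds. Together with the $\ell^\infty$ analysis of Steinke and Ullman \cite{SU16}, their work gives the order $d/\e$ for both rows of the table, but not the optimal constants. Under approximate differential privacy, Wei, Bienstock and Polychroniadou \cite{WBP26} study the asymptotic optimality of Gaussian noise among additive mechanisms.

Mechanisms that depend only on the query output are called oblivious. The restriction to them is justified for a single count in \cite{GRS09,GS10}, and for linear queries on unbounded databases by Bhaskara et al.\ \cite{BDKT12}. Other mechanisms are known to help on small databases, where additive noise would swamp the answer \cite{BLR08,Nik23,Fit26}. Our range of $n$ is the opposite one.

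Several of our tools are known. Discounting the densities of nearby databases by their distance is the idea behind the extension theorem of Borgs, Chayes, Smith and Zadik \cite{BCSZ18} and the inverse sensitivity mechanism \cite{MT07,AD20}. Closest to our use is the work of Fitzsimons \cite{Fit26}, who applies such an envelope, together with Maurey's sampling argument \cite{Pis81}, to obtain optimal rates on small databases. The capacity of the uniform-noise channel, which we use for the cube, goes back to Oettli \cite{Oet74}. The new ingredients here are the removal of noise values that correlate with the records, the exact volume growth that follows, and the matching Euclidean lower bound.

\subsection{Organization}

Section~\ref{sec:formulation} sets up the optimization problem, and Section~\ref{sec:result} states the theorems. Section~\ref{sec:compare} compares them with the staircase mechanism. All proofs are in Section~\ref{sec:proof}.

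\section{Problem Formulation}\label{sec:formulation}

Let $\|\cdot\|$ be a norm on $\R^d$ with closed unit ball $B$. A database $D$ is a multiset of at most $n$ points of $B$, called records. The bound $n$ is public. The query is the sum
\[
q(D)=\sum_{a\in D}a ,
\]
whose global sensitivity is one. A mechanism $\KM$ is a Markov kernel from databases to $\R^d$.

\begin{definition}
The mechanism $\KM$ is $\e$-differentially private if $\Pr[\KM(D)\in S]\le e^{\e}\Pr[\KM(D')\in S]$ for every measurable $S$ and all $D,D'$ that differ by the addition or removal of one record. It is \emph{oblivious} if it is a Markov kernel applied to $q(D)$.
\end{definition}

Let $\loss$ be a cost norm. Except in Theorem~\ref{thm:gap}, $\loss=\|\cdot\|$. Fix $m\in[1,\infty)$ and put
\[
V(\KM)=\sup_D\big(\E\,\loss(\KM(D)-q(D))^m\big)^{1/m}.
\]
So $m=1$ gives the expected error and $m=2$ the root mean squared error. Write $V^*$ for the infimum of $V(\KM)$ over all $\e$-differentially private mechanisms, and $\Vobl$ for the infimum over the oblivious ones.

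For two databases define the metric
\[
\rho(D,D')=\max\{|D\setminus D'|,\ |D'\setminus D|\}.
\]
The mechanisms that we construct for $V^*$ satisfy the privacy inequality whenever $\rho(D,D')\le1$, so they also protect the replacement of a record at the same $\e$. Our lower bounds use only additions and removals.

The parameters $\e$ and $n$ may vary with $d$. We write $\beta=\e/d$, and work mainly in the regime
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \beta=O(1),\qquad n\beta\to\infty,\qquad \ln n=o(d).
\end{equation}
For example, $\e$ may be any fixed number, with $n=d^2$ or $n=e^{\sqrt d}$. The condition $n\beta\to\infty$ says that the noise is small compared with the range of the query.

\section{Main Result}\label{sec:result}

Define
\begin{equation}\label{eq:rstar}
r^*(\beta)=\max_{k=1,2,\dots}\frac{k}{\sqrt{e^{2\beta k}-1}},\qquad
\kappa=\max_{s>0}\frac{s}{\sqrt{e^{2s}-1}}=0.4023\ldots
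\end{equation}
The second maximum is attained at the positive root $s_0=0.7968\ldots$ of $1-s=e^{-2s}$, and $\kappa^2=s_0(1-s_0)$.

\begin{theorem}\label{thm:euclid}
For the Euclidean norm, in the regime \eqref{eq:regime},
\[
V^*=(1+o(1))\,r^*(\beta).
\]
In particular, if also $\e=o(d)$, then $V^*=(\kappa+o(1))\,d/\e$.
\end{theorem}

\begin{theorem}\label{thm:cube}
For the $\ell^\infty$ norm, in the regime \eqref{eq:regime} with $\e=o(d)$,
\[
V^*=(\ln 2+o(1))\,d/\e .
\]
The same holds if the records are restricted to $\{-1,1\}^d$.
\end{theorem}

The last case is the release of $d$ one-way marginals. In both theorems the lower bound holds in probability: for every fixed $\eta>0$, each private mechanism has a database on which its error exceeds $1-\eta$ times the stated value with probability $1-o(1)$.

The gain is not special to these two norms. If a norm is differentiable away from the origin, let $J(z)$ denote its gradient at $z$.

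\begin{definition}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\le t$, and with $\omega(t)=o(t)$ as $t\to0$. A norm is \emph{$\omega$-smooth} if it is differentiable away from the origin and
\[
\|z+v\|\le1+\omega(t)\quad\text{whenever}\quad 0<\|z\|\le1,\ \ \|v\|\le t,\ \ \ip{J(z)}{v}=0 .
\]
\end{definition}

The Euclidean norm is $\omega$-smooth with $\omega(t)=\sqrt{1+t^2}-1$. More generally, suppose that $\|u+v\|+\|u-v\|\le2+2\varrho(t)$ for $\|u\|=1$ and $\|v\|\le t$, where $\varrho$ is nondecreasing and $\varrho(t)=o(t)$. Then $\omega(t)=\min\{t,2\varrho(t)\}$ works. Indeed, if $\ip{J(u)}{v}=0$ then $\|u-v\|\ge1$, so $\|u+v\|\le1+2\varrho(t)$. Also $\|v\|\le1+\varrho(t)$, and convexity covers the points between $v$ and $u+v$. This includes the $\ell^p$ and Schatten $p$-norms for each fixed $1<p<\infty$, with $\omega$ independent of $d$ \cite{BCL94}.

\begin{theorem}\label{thm:smooth}
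Fix $\omega$, and let $\kappa_\omega=\sup_{t>0}t^{-1}\ln(1+\omega(t))$. Then $\kappa_\omega<1$, and for every sequence of $\omega$-smooth norms, in the regime \eqref{eq:regime},
\[
V^*\le(\kappa_\omega+o(1))\,d/\e .
\]
\end{theorem}

If the cost differs from the sensitivity norm, the loss from obliviousness can be unbounded.

\begin{theorem}\label{thm:gap}
Split the coordinates into $L$ blocks of sizes $d_j=2^{L+j}$, $1\le j\le L$, so that $d=\sum_jd_j$ and $L=\Theta(\log d)$. Let $B=[-1,1]^d$ and
\[
\loss(z)^2=\sum_{j=1}^L d_j^{-3}\,\|z^{(j)}\|_2^2 ,
\]
where $z^{(j)}$ is the $j$th block of $z$. If $L$ is large enough, $\e\le1$ and $2d/\e\le n\le e^{\sqrt d/100}$, then
\[
V^*\le \frac{C\sqrt L}{\e}\qquad\text{and}\qquad \Vobl\ge\frac{L^{3/2}}{64\,\e},
\]
where $C$ depends only on $m$.
\end{theorem}

Our constructions take a supremum over nearby databases, and we do not know how to sample them in polynomial time. They concern sums, not arbitrary queries of bounded sensitivity. They say nothing about the $\ell^1$ norm studied in \cite{GV13b}, which is not smooth.

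\section{Comparison with the Staircase Mechanism}\label{sec:compare}

The benchmark for the theorems above does not depend on the norm.

\begin{proposition}\label{prop:obl}
For any sequence of norms, if $d\to\infty$, $\beta=O(1)$ and $n\beta\to\infty$, then
\[
\Vobl=\frac{1+o(1)}{e^{\beta}-1},
\]
and additive noise with a staircase-shaped density attains this value. If moreover $\ln(n\beta)/d\to\infty$, then $V^*=(1+o(1))\Vobl$.
\end{proposition}

In the high privacy regime $\beta\to0$, the benchmark is $(1+o(1))d/\e$. The ratio $V^*/\Vobl$ in \eqref{eq:regime} then tends to $\kappa$ for the Euclidean norm and to $\ln2$ for the cube. For $\omega$-smooth norms it is at most $\kappa_\omega+o(1)$.

The Euclidean gain persists for every fixed $\beta>0$, because
\[
\frac{k}{\sqrt{e^{2\beta k}-1}}<\frac{k}{e^{\beta k}-1}\le\frac1{e^\beta-1}.
\]
For $\beta\ge s_0$ the maximum in \eqref{eq:rstar} is at $k=1$, and $V^*/\Vobl\to\sqrt{\tanh(\beta/2)}$.

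The two optimal values have a common reading. Suppose that $k$ records carry a message through the noise. The capacity per coordinate is $\frac12\ln(1+k^2/r^2)$ for Gaussian noise of relative length $r$, and at most $(k/r)\ln2$ for noise uniform on $[-r,r]$. In each case the optimal $r$ is, to leading order, the least one for which $k$ records convey at most $\e k$ nats for every $k$. So on databases of subexponential size, pure differential privacy costs these channels no more than a bound on information per record.

The second part of Proposition~\ref{prop:obl} shows that an upper limit on $n$ is needed. We leave open the transition at $\ln n=\Theta(d)$.

\section{Proofs}\label{sec:proof}

\subsection{Outline of Proof}

The argument has six steps.
\begin{itemize}
\item Step 1 turns any family of densities whose envelopes grow slowly into a private mechanism.
\item Step 2 bounds this growth for smooth norms. It gives Theorem~\ref{thm:smooth} and the upper bound in Theorem~\ref{thm:euclid}.
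\item Step 3 bounds the growth for the cube.
\item Step 4 proves the lower bounds in Theorems~\ref{thm:euclid} and~\ref{thm:cube}.
\item Step 5 proves Proposition~\ref{prop:obl}.
\item Step 6 proves Theorem~\ref{thm:gap}.
\end{itemize}
In the asymptotic statements we fix a small $\eta>0$, let $d\to\infty$, and then let $\eta\to0$. By passing to subsequences we may assume that $\beta$ converges. We often use the concavity bound
\begin{equation}\label{eq:conc}
1-e^{-\alpha x}\ge\alpha(1-e^{-x}),\qquad 0\le\alpha\le1,\ x\ge0 .
\end{equation}

\subsection{Step 1}

Suppose that to each database $D$ we attach a function $f_D:\R^d\to[0,\infty)$, lower semicontinuous jointly in its argument and the records. For integers $k\ge0$ define
\[
f_D^k=\sup_{\rho(D,D')\le k}f_{D'},\qquad W(k)=\sup_D\int f_D^k .
\]
The suprema $f_D^k$ are again jointly lower semicontinuous, hence measurable.

\begin{lemma}\label{lem:repair}
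Let $0<\eta\le1/4$ and $T_\eta=\eta^{-1}\ln(20/\eta^2)$. Assume that $1-\eta/4\le\int f_D\le1$, that $f_D(y)=0$ when $\loss(y-q(D))>r$, and that
\begin{enumerate}
\item[(i)] $\ln W(k)\le(1-2\eta)\e k$ for all $k$;
\item[(ii)] $\ln W(k)\le\eta\e k/8$ whenever $\e k\le T_\eta$.
\end{enumerate}
Then some mechanism is $\e$-differentially private for all pairs with $\rho(D,D')\le1$ and has
\[
V(\KM)\le r+\frac{C(\eta,m)}{\e}\max_{a\in B}\loss(a).
\]
\end{lemma}

\begin{IEEEproof}
Put $\lambda=(1-\eta)\e$. Let $\KM(D)$ have the staircase density $F_D/N_D$, where
\[
F_D=(1-e^{-\lambda})\sum_{k\ge0}e^{-\lambda k}f_D^k,\qquad N_D=\int F_D .
\]
Since $f_D^k\ge f_D$, we have $N_D\ge\int f_D\ge1-\eta/4$. For an upper bound, the terms with $\e k\le T_\eta$ satisfy $e^{-\lambda k}W(k)\le e^{-(1-\eta/6)\lambda k}$, and all terms satisfy $e^{-\lambda k}W(k)\le e^{-\eta\e k}$. By \eqref{eq:conc},
\[
N_D\le\frac1{1-\eta/6}+\frac{e^{-\eta T_\eta}}{\eta}\le1+\frac\eta4 .
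\]

Let $\rho(D,D')\le1$. Then $f_{D'}^k\le f_D^{k+1}$, so
\begin{equation}\label{eq:shift}
F_{D'}\le e^\lambda F_D-(e^\lambda-1)f_D .
\end{equation}
We claim that $N_{D'}/N_D\le e^{\eta\lambda}$. If $\lambda\le1$, integrating \eqref{eq:shift} gives
\[
\frac{N_{D'}}{N_D}\le1+(e^\lambda-1)\Big(1-\frac{\int f_D}{N_D}\Big)\le1+2\lambda\cdot\frac\eta2 .
\]
If $\lambda>1$, the ratio is at most $(1+\eta/4)/(1-\eta/4)\le e^\eta$. This proves the claim, and by symmetry $N_D/N_{D'}\le e^{\eta\lambda}$ too. With \eqref{eq:shift} we get
\[
F_{D'}/N_{D'}\le e^{(1+\eta)\lambda}F_D/N_D\le e^\e F_D/N_D .
\]

Finally, $F_D/N_D$ is a mixture over $k$. Component $k$ has error at most $r+2k\max_B\loss$. By (i) and \eqref{eq:conc}, the components with $k\ge x$ have total weight at most $(2/\eta)e^{-\eta\e x}$. The cost bound follows.
\end{IEEEproof}

\subsection{Step 2}

For an $\omega$-smooth norm and $0<\theta\le1$, we keep only the noise values that are nearly orthogonal to every record:
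\begin{equation}\label{eq:seed}
G_D=\{z:\ 0<\|z\|<r,\ \ |\ip{J(z)}{a}|<\theta\ \text{ for all }a\in D\},\qquad
f_D(q(D)+z)=\frac{\mathbf 1_{G_D}(z)}{\vol(rB)} .
\end{equation}
The gradient of a differentiable convex function is continuous, so these conditions are open.

\begin{lemma}\label{lem:growth}
Choose $0<t\le1/3$ with $\omega(4t)\le t\theta/2$, and put $\delta=2ne^{-dt\theta/2}$. Then $\int f_D\ge1-\delta$, and
\[
W(k)\le\big(1+\omega(k/r)+(3\theta+\delta)k/r\big)^d .
\]
For the Euclidean norm one can take $\delta=2ne^{-d\theta^2/32}$.
\end{lemma}

\begin{IEEEproof}
\emph{Mass.} Fix $a\in B$, and let $A$ be the set of $z\in B\setminus\{0\}$ with $s:=\ip{J(z)}{a}\ge\theta$. For $z\in A$ write $u=z/\|z\|$ and $a=su+a'$. Then $\ip{J(z)}{a'}=0$, $\|a'\|\le2$, and
\[
z-ta=(\|z\|-ts)u-ta' .
\]
If $\|z\|>ts$, then $0<\|z\|-ts\le1-t\theta$, and smoothness gives
\[
\|z-ta\|\le(1-t\theta)\Big(1+\omega\Big(\frac{2t}{1-t\theta}\Big)\Big)\le1-t\theta+\omega(4t)\le1-\frac{t\theta}2 .
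\]
Otherwise $\|z-ta\|\le2t\le1-t\theta$. So a translate of $A$ lies in $(1-t\theta/2)B$, and $\vol(A)\le e^{-dt\theta/2}\vol(B)$. Let $U$ be uniform on $B$. A union bound gives
\begin{equation}\label{eq:orth}
\Pr\Big[\max_{a\in D}|\ip{J(U)}{a}|\ge\theta\Big]\le\delta ,
\end{equation}
which proves the first claim. In the Euclidean case $\omega(4t)\le8t^2$, so $t=\theta/16$ is allowed.

\emph{Added records.} Let $\rho(D,D')\le k$ and $y=q(D')+z$ with $z\in G_{D'}$. Then $y=q(D)+z+v-w$, where $v$ is the sum of $D'\setminus D$ and $w$ is the sum of $D\setminus D'$. The added records belong to $D'$, so $s=\ip{J(z)}{v}$ satisfies $|s|\le\theta k$. Write $v=sz/\|z\|+v'$. Then $\ip{J(z)}{v'}=0$ and $\|v'\|\le k+|s|$. Shortening $v'$ to length at most $k$ moves it by at most $|s|$. Hence
\[
\|z+v\|\le R:=r\big(1+\omega(k/r)\big)+2\theta k .
\]

\emph{Removed records.} We have $-w\in kP$, where $P$ is the convex hull of $0$ and the points $-a$, $a\in D$. Thus $f_D^k$ vanishes outside $q(D)+RB+kP$. By the Brunn--Minkowski inequality, $x\mapsto\vol(B+xP)^{1/d}$ is concave. By the formula for the first mixed volume \cite[Sec.~5.1]{Sch14}, the derivative of $\vol(B+xP)$ at $x=0$ is $\int_{\partial B}h_P(\nu)\,dS$, where $h_P$ is the support function and $\nu$ the outer normal. The point $U/\|U\|$ has law $h_B(\nu)\,dS/(d\,\vol(B))$, and $J=\nu/h_B(\nu)$ on $\partial B$. So this derivative equals $d\,\vol(B)\,\E h_P(J(U))$. By \eqref{eq:orth}, $\E h_P(J(U))\le\theta+\delta$. Concavity now yields
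\[
\vol(RB+kP)\le\big(R+(\theta+\delta)k\big)^d\,\vol(B).
\]
Dividing by $\vol(rB)$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
Fix $\omega$, $c>0$ and $0<\eta\le1/4$. Suppose that $\ln n=o(d)$, that $r\ge cd/\e$, and that
\begin{equation}\label{eq:cap}
d\ln(1+\omega(k/r))\le(1-3\eta)\e k\qquad\text{for all }k\ge1 .
\end{equation}
Then for $\omega$-smooth norms $V^*\le(1+o(1))r$ as $d\to\infty$.
\end{lemma}

\begin{IEEEproof}
Take $\theta=\min\{1,c\eta/64\}$ in Lemma~\ref{lem:growth}. Since $\ln n=o(d)$, we have $\delta\to0$. So for large $d$,
\[
\ln W(k)\le d\ln(1+\omega(k/r))+\eta\e k/16 .
\]
With \eqref{eq:cap} this gives condition (i) of Lemma~\ref{lem:repair}. If $\e k\le T_\eta$, then $k/r\le T_\eta/(cd)\to0$. Since $\omega(t)=o(t)$, for large $d$ we get $d\,\omega(k/r)\le\eta\e k/16$, which gives (ii). The resulting cost is $r+O(1/\e)=(1+O(1/d))r$.
\end{IEEEproof}

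To prove Theorem~\ref{thm:smooth}, take $r=\kappa_\omega d/((1-3\eta)\e)$. (Here $\kappa_\omega>0$, because $\omega(t)\ge t-2$ when $d\ge2$.) To see that $\kappa_\omega<1$, choose $t_0>0$ with $\omega(t)\le t/2$ on $[0,t_0]$. For $t\ge t_0$ the ratio defining $\kappa_\omega$ is at most $\ln(1+t_0)/t_0<1$.

For the Euclidean norm, \eqref{eq:cap} says exactly that $r\ge r^*((1-3\eta)\beta)$. The function $s/\sqrt{e^{2s}-1}$ is continuous and tends to zero at $0$ and at $\infty$. Hence $\beta r^*(\beta)$ extends to a positive continuous function on $[0,\infty)$, with value $\kappa$ at $0$. The upper bound in Theorem~\ref{thm:euclid} follows.

\subsection{Step 3}

We now prove the upper bound in Theorem~\ref{thm:cube}. Fix $0<\eta\le1/8$, and put
\[
\gamma=\frac\eta{64},\qquad b=1+\gamma,\qquad r=\frac{d\ln2}{(1-4\eta)\e}.
\]
We measure the noise in units of $r$, and write $t=k/r$. We will construct $f_D$ with error at most $br$ and $\int f_D\to1$ uniformly in $D$, such that for a fixed $t_0>0$ and all large $d$,
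\begin{align}
\ln W(k)&\le\eta\,dt/16 &&\text{if }t\le t_0,\label{eq:small}\\
\ln W(k)&\le(1+\eta)\,dt\ln2 &&\text{if }t\ge t_0.\label{eq:large}
\end{align}
Since $dt\ln2=(1-4\eta)\e k$, these bounds give (i) and (ii) of Lemma~\ref{lem:repair} for large $d$. That lemma then finishes the proof.

\emph{The scalar noise.} Let $U$ be uniform on $[-1,1]$. Let $U'$ be independent of $U$, with a smooth even density supported in $[-\gamma,\gamma]$, and let $g_0$ be the density of $U+U'$. On all of $\R$ define
\[
g=(1-\gamma)g_0+\frac{\gamma}{2b},\qquad u=-\ln g .
\]
Then $g\le1/2$, the function $u$ is even, and $|u'|,|u''|\le\Lambda$ for some constant $\Lambda$. Let $Z$ have density $g\mathbf 1_{(-b,b)}$. We write $h$ for differential entropy.

\begin{lemma}\label{lem:capacity}
If $X$ is independent of $Z$ and $|X|\le t$, then $h(X+Z)\le h(Z)+t\ln2$.
\end{lemma}

\begin{IEEEproof}
The residue $\Theta=(X+U)\bmod2$ is uniform and independent of $X$. Given $\Theta$, the variable $X+U$ takes at most $N$ values, where $N\ge1$ counts the points of $\Theta+2\mathbb Z$ in $[-t-1,t+1]$. We have $\E N=t+1$, and $\ln N\le(N-1)\ln2$ for positive integers $N$. So $I(X;X+U)\le t\ln2$. The same bound holds for the noise $U+U'$ by data processing, and for $bU$ by scaling. The law of $Z$ is a mixture of these two, and mutual information is convex in the channel.
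\end{IEEEproof}

Let $\mathcal M_t$ be the set of laws of $X+Z$ in Lemma~\ref{lem:capacity}. It is convex, and compact in the Wasserstein distance $W_1$. For $y\in\R^d$, let $\Delta_t(y)$ be the $W_1$ distance from the empirical distribution of the coordinates of $y$ to $\mathcal M_t$. Note that
\begin{equation}\label{eq:lip}
|\Delta_t(y)-\Delta_t(y')|\le\|y-y'\|_1/d .
\end{equation}

\begin{lemma}\label{lem:types}
For all $t,\sigma>0$ there is $\zeta_0>0$ such that, for every $\zeta\le\zeta_0$ and every $d$,
\[
\vol\{y:\Delta_t(y)\le2\zeta\}\le\exp\big(d\,[h(Z)+t\ln2+\sigma]\big).
\]
\end{lemma}

\begin{IEEEproof}
The set is compact, and we may assume that it has positive volume. Let $Y$ be uniform on it, and let $\nu$ be the average of the laws of the coordinates of $Y$. By subadditivity and concavity of entropy, the logarithm of the volume is at most $d\,h(\nu)$. By convexity, $W_1(\nu,\mathcal M_t)\le2\zeta$.

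Entropy is upper semicontinuous in $W_1$. Indeed, $h(\nu)=\ln2+\int|x|\,d\nu-\mathrm{KL}(\nu\,\|\,\frac12e^{-|x|})$, and relative entropy is lower semicontinuous. The claim follows from the compactness of $\mathcal M_t$ and Lemma~\ref{lem:capacity}.
\end{IEEEproof}

\emph{The densities.} We choose constants in the following order.
\begin{itemize}
\item Take $0<t_0<1$ with $(\Lambda+\Lambda^2)t_0\le\eta/128$.
\item Take a finite set $\mathcal T\subset[t_0,4]$ such that each $t\in[t_0,4]$ has some $\tau\in\mathcal T$ with $t\le\tau\le(1+\eta/2)t$.
\item Take $0<\zeta\le\eta t_0/16$ such that Lemma~\ref{lem:types} holds with $\sigma=\eta t_0/16$ for every $\tau\in\mathcal T$.
\item Take an integer $\ell\ge64/\zeta^2$.
\end{itemize}
Let $P_D$ be the convex hull of $D\cup\{0\}$, and let $u'(z)$ denote the vector $(u'(z_i))_i$. Let $G_D$ be the set of $z\in(-b,b)^d$ such that
\begin{enumerate}
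\item[(a)] $|\ip{u'(z)}{a}|<\gamma d$ for all $a\in D$;
\item[(b)] $\sum_iu(z_i)>d\,(h(Z)-\zeta)$;
\item[(c)] $\Delta_\tau(z+\tau v)<\zeta$ for all $\tau\in\mathcal T$ and $v\in P_D$.
\end{enumerate}
These conditions are open, since $P_D$ is the image of a compact simplex. Define
\[
f_D(q(D)+rz)=r^{-d}\,\mathbf 1_{G_D}(z)\prod_ig(z_i).
\]

We use Maurey's argument. Let $\mathcal N_D$ be the set of averages of $\ell$ points of $D\cup\{0\}$, so $|\mathcal N_D|\le(n+1)^\ell=e^{o(d)}$. Given $v\in P_D$, sample $\ell$ points independently according to its convex weights. Their average $w$ satisfies $\E\|v-w\|_2^2\le d/\ell$. So some $w\in\mathcal N_D$ satisfies
\begin{equation}\label{eq:net}
\tau\|v-w\|_1/d\le4\ell^{-1/2}\le\zeta/2\qquad\text{for all }\tau\in\mathcal T .
\end{equation}

\emph{Mass.} Let $z$ have independent coordinates distributed as $Z$. By Hoeffding's inequality, (a) fails with probability at most $2ne^{-\gamma^2d/(2\Lambda^2)}$. By the law of large numbers, (b) fails with probability $o(1)$.

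For (c), fix $\tau\in\mathcal T$ and $w\in\mathcal N_D$. The empirical distribution of $z+\tau w$ lives on an interval of length at most $12$, and its mean belongs to $\mathcal M_\tau$. Its distribution function has standard deviation at most $1/(2\sqrt d)$ at each point. Hence $\E\Delta_\tau(z+\tau w)\le6/\sqrt d$. By \eqref{eq:lip}, changing one coordinate changes $\Delta_\tau$ by at most $4/d$. For large $d$, the bounded differences inequality gives
\[
\Pr[\Delta_\tau(z+\tau w)\ge\zeta/2]\le e^{-\zeta^2d/128}.
\]
A union bound over $\tau$ and $w$, with \eqref{eq:lip} and \eqref{eq:net}, shows that (c) fails with probability $o(1)$. Thus $\int f_D\to1$ uniformly in $D$.

\emph{Growth.} Suppose that $\rho(D,D')\le k=tr$ and $q(D)+ry=q(D')+rz$ with $z\in G_{D'}$. For any $\tau\ge t$ we can write
\begin{equation}\label{eq:decomp}
y+\tau v=z+\tau v',\qquad v\in P_D,\quad v'\in P_{D'} .
\end{equation}
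In particular $y\in[-b-2t,b+2t]^d$. We consider three ranges of $t$.

First let $t\le t_0$, and take $\tau=t$. Put $\Xi(y)=\max_{a\in D\cup\{0\}}|\ip{u'(y)}{a}|$. Apply Taylor's theorem to both sides of \eqref{eq:decomp}, and use (a) for $D'$. This gives
\[
\prod_ig(z_i)\le\exp\big(\gamma dt+\Lambda dt^2+t\,\Xi(y)\big)\prod_ig(y_i).
\]
The integral of $g$ over $[-b-2t,b+2t]$ is at most $1+2\gamma t$. Let $Y$ have independent coordinates with density proportional to $g$ on this interval. The variables $u'(Y_i)$ are symmetric and bounded by $\Lambda$. By Jensen's inequality and Hoeffding's lemma,
\[
\E e^{t\,\Xi(Y)}\le\big(\E e^{t_0\Xi(Y)}\big)^{t/t_0}\le\big(2n\,e^{d\Lambda^2t_0^2/2}\big)^{t/t_0}.
\]
Therefore
\[
\ln W(k)\le dt\Big(3\gamma+(\Lambda+\Lambda^2)t_0+\frac{\ln(2n)}{t_0d}\Big),
\]
which gives \eqref{eq:small} for large $d$.

Next let $t_0\le t\le4$, and take $\tau\in\mathcal T$ with $t\le\tau\le(1+\eta/2)t$. By (c) for $D'$, \eqref{eq:decomp} and \eqref{eq:net}, some $w\in\mathcal N_D$ satisfies $\Delta_\tau(y+\tau w)\le2\zeta$. So $y$ lies in one of $(n+1)^\ell$ translates of the set in Lemma~\ref{lem:types}. By (b), $\prod_ig(z_i)\le e^{-d(h(Z)-\zeta)}$. Hence, for large $d$,
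\[
\ln W(k)\le\ell\ln(n+1)+d\Big(\tau\ln2+\frac{\eta t_0}8\Big)\le(1+\eta)\,dt\ln2 .
\]

Finally let $t\ge4$. Since $g\le1/2$, we have $W(k)\le(b+2t)^d\le2^{td}$. This proves \eqref{eq:large}, and with it the upper bound in Theorem~\ref{thm:cube}.

\subsection{Step 4}

Let $\KM$ be any $\e$-differentially private mechanism. In each case we find a database on which the error is at most $r$ with probability $o(1)$. This implies $V(\KM)\ge(1-o(1))r$.

\emph{The cube.} Here we use the packing argument of \cite{HT10}. Let $r=(1-\eta)d\ln2/\e$ and $k=\lfloor r\rfloor+1$, so $k\le n$ for large $d$. For $a\in\{-1,1\}^d$, let $D_a$ consist of $k$ copies of $a$. The $2^d$ cubes $ka+rB$ are disjoint, so one of them has probability at most $2^{-d}$ under $\KM(\emptyset)$. For this $a$,
\[
\Pr[\KM(D_a)\in ka+rB]\le e^{\e k}2^{-d}\le e^{\e}2^{-\eta d}\to0 .
\]
This completes the proof of Theorem~\ref{thm:cube}.

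\emph{The Euclidean ball.} One group of identical records does not give the right constant. We use many groups, so that the error must be nearly orthogonal to one of them.

Let $k$ attain the maximum in $r^*=r^*(\beta)$, and put $s=\beta k$. Since $\beta r^*=s/\sqrt{e^{2s}-1}$ is bounded below, $s$ stays in a compact subset of $(0,\infty)$. So does $r^*/k=(e^{2s}-1)^{-1/2}$. Let $r=(1-\eta)r^*$, and fix an integer $M$, independent of $d$, with $r\sqrt{2/M}\le\eta k/2$. Since $n\beta\to\infty$, we have $Mk\le n$ for large $d$.

Let $X_1,\dots,X_M$ be independent and uniform on the unit sphere. Let $D$ contain $k$ copies of each, and let $D_j$ be $D$ without the copies of $X_j$. Put $E=\KM(D)-q(D)$. With probability $1-o(1)$, the Gram matrix of the $X_j$ has norm at most $2$. If this holds and $\|E\|_2\le r$, then $\sum_j\ip{X_j}{E}^2\le2r^2$, so $|\ip{X_j}{E}|\le\eta k/2$ for some $j$. For this $j$, the vector
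\[
\KM(D)-q(D_j)=kX_j+E
\]
makes an angle at most $\alpha$ with $X_j$, where
\[
\tan\alpha=\xi\,\frac{r^*}k,\qquad \xi=\frac{1-\eta}{1-\eta/2}<1 .
\]
Thus $\sin^{-2}\alpha=1+\xi^{-2}(e^{2s}-1)\ge e^{2s+2c}$ for some $c>0$ independent of $d$.

Now $\KM(D_j)-q(D_j)$ is independent of $X_j$, and a spherical cap of angle $\alpha<\pi/2$ has measure at most $\sin^{d-1}\alpha$. Apply privacy to $D$ and $D_j$, conditionally on $X_1,\dots,X_M$, and sum over $j$. We obtain
\[
\Pr[\|E\|_2\le r]\le o(1)+Me^{\e k}\sin^{d-1}\alpha\le o(1)+Me^{sd-(s+c)(d-1)}\to0 .
\]
The same bound holds for some fixed choice of $X_1,\dots,X_M$. This completes the proof of Theorem~\ref{thm:euclid}.

\subsection{Step 5}

\emph{The staircase.} Let $r=1/(e^{(1-\eta)\beta}-1)$, and add noise with density proportional to $\sum_{k\ge0}e^{-\e k}\mathbf 1_{(r+k)B}$. A shift by a point of $B$ changes this density by a factor of at most $e^\e$. The $k$th component has weight proportional to
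\[
e^{-\e k}(1+k/r)^d\in[e^{-\e k},\,e^{-\eta\e k}] .
\]
By \eqref{eq:conc}, the components with $k\ge x$ have total weight at most $\eta^{-1}e^{-\eta\e x}$. So the cost is $r+O(1/\e)=(1+o(1))r$.

\emph{Oblivious mechanisms.} For an oblivious $\KM$, write $\KM_x$ for its output when the sum is $x\in nB$.

\begin{lemma}\label{lem:dilate}
Let $\KM$ be oblivious and $\e$-differentially private, and let $k<n$ be a positive integer. Let $\Phi:\R^d\to\R^d$ be a piecewise affine homeomorphism. Suppose that on a measurable set $F$ we have $\sup_F\|\Phi(z)-z\|<k$, and that $\Phi$ has Jacobian at least $\Gamma$ almost everywhere on $F$. Then
\[
\inf_{x\in nB}\Pr[\KM_x-x\in F]\le e^{\e k}\,\Gamma^{-1}(1-k/n)^{-d}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the law of $\KM_0$, and let $p(x,y)$ be a jointly measurable density of $\KM_x$ with respect to $\mu$. If $\|x\|\le n-k$ and $\|x'-x\|\le k$, then a database with sum $x'$ arises from one with sum $x$ by adding $k$ records. So $p(x,y)\le e^{\e k}p(x',y)$ for $\mu$-almost every $y$. By Fubini's theorem, for almost every sufficiently small $w\in\R^d$,
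\[
p(x,y)\le e^{\e k}\,p\big(y-\Phi(y-x)+w,\ y\big)
\]
for almost all $(x,y)$ with $\|x\|\le n-k$ and $y-x\in F$. Integrate over these pairs, changing variables in $x$ for each fixed $y$. The new variable lies in $nB$, so
\[
\int_{(n-k)B}\Pr[\KM_x-x\in F]\,dx\le e^{\e k}\,\Gamma^{-1}\vol(nB).
\]
\end{IEEEproof}

Now let $r=(1-\eta)/(e^\beta-1)$. Take $k=1$ if $\beta$ has a positive limit, and $k=\lceil\eta/\beta\rceil$ if $\beta\to0$. In both cases $k/n\to0$, the ratio $k/r$ has a positive finite limit, and
\begin{equation}\label{eq:margin}
\lim\big[\ln(1+k/r)-\beta k\big]>0 .
\end{equation}
(In the second case the limit is $-\ln(1-\eta)-\eta$.) Apply Lemma~\ref{lem:dilate} to $F=rB$ and $\Phi(z)=(1+k'/r)z$, and let $k'\uparrow k$. The bound becomes $e^{\e k}(1+k/r)^{-d}(1-k/n)^{-d}$, which tends to zero by \eqref{eq:margin}. This proves the formula for $\Vobl$.

\emph{Superexponential databases.} Keep the same $r$ and $k$, and let $\KM$ be any private mechanism. Fix a small $\sigma>0$ and a $\sigma^2$-net $\mathcal A\subset B$ of size $N\le(3/\sigma^2)^d$. Put $T=\lfloor(n-k)/N\rfloor$. Give the points of $\mathcal A$ independent multiplicities, uniform on $\{0,\dots,T-1\}$, and let $\nu$ be the law of the error on this random database.

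Adding $k$ copies of $a\in\mathcal A$ changes the law of the database by at most $k/T$ in total variation. Together with privacy, this gives a measure $\mu_a$ of mass at most $k/T$ such that
\begin{equation}\label{eq:folner}
\nu(S)\le e^{\e k}\nu(S+ka)+\mu_a(S)\qquad\text{for all measurable }S .
\end{equation}
Let $r'=r+\sigma k$ and $B'=(\sigma+\sigma^2)kB$. For $z\in r'B$, choose $a\in\mathcal A$ within $\sigma^2$ of $z/r'$, and put $z'=(1+k/r')z$. Then $z+\sigma kB\subset z'-ka+B'$, so \eqref{eq:folner} gives
\[
\nu(z+\sigma kB)\le e^{\e k}\nu(z'+B')+\sum_{a\in\mathcal A}\mu_a(z'-ka+B').
\]
Integrate over $z\in r'B$ and divide by $\vol(\sigma kB)$:
\[
\nu(rB)\le(1+\sigma)^d\Big(e^{\e k}(1+k/r')^{-d}+\frac{Nk}{T}\Big).
\]
For small $\sigma$, the first term tends to zero by \eqref{eq:margin}. The second is at most $e^{O(d)}k/n$, which tends to zero when $\ln(n\beta)/d\to\infty$. This completes the proof of Proposition~\ref{prop:obl}.

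\subsection{Step 6}

\emph{Upper bound in Theorem~\ref{thm:gap}.} In block $j$ the records lie in the unit ball of the Euclidean norm $\|\cdot\|_2/\sqrt{d_j}$. Let $f_D$ be the product over the blocks of the functions \eqref{eq:seed} for these norms, with
\[
r_j=Ad_j/\e,\qquad\theta_j=2^{-j/4},
\]
where $A$ is an absolute constant chosen below. Since $d<2^{2L+1}$, we have $\ln n\le2^L/64$. So Lemma~\ref{lem:growth} applies with
\[
\delta_j=2n\exp(-2^{L+j/2}/32)\le2\exp(-2^L/64).
\]
For large $L$ we get $\sum_j\delta_j\le1/16$, and hence $\int f_D\ge15/16$.

A supremum of products is at most the product of the suprema. With $t_j=k/r_j$, Lemma~\ref{lem:growth} therefore gives, for $k\ge1$,
\[
\ln W(k)\le\frac{\e k}A\sum_{j=1}^L\Big(\frac{\ln(1+t_j^2)}{2t_j}+3\theta_j+\delta_j\Big).
\]
The $t_j$ form a geometric sequence of ratio $1/2$, and $\ln(1+t^2)/t=O(\min\{t,t^{-1/2}\})$. So the sum is bounded by an absolute constant. Choose $A$ so that $\ln W(k)\le\e k/32$, and apply Lemma~\ref{lem:repair} with $\eta=1/4$. On the support of $f_D$, the squared error is at most $\sum_jd_j^{-2}r_j^2=A^2L/\e^2$. Also $\max_B\loss\le1$. This gives $V^*\le C\sqrt L/\e$.

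\emph{Lower bound.} Let
\[
F=\Big\{z:\loss(z)\le\frac{L^{3/2}}{32\e}\Big\},\qquad \tau_j=\frac{Ld_j}{16\e},\qquad k=\lceil1/\e\rceil .
\]
For a coordinate $i$ in block $j$, define
\[
\Phi(z)_i=z_i+\frac k2\max\{-1,\min\{1,z_i/\tau_j\}\}.
\]
Let $\phi_j$ be the fraction of coordinates in block $j$ with $|z_i|<\tau_j$. For $z\in F$,
\[
\sum_j(1-\phi_j)\le\sum_j\frac{\|z^{(j)}\|_2^2}{d_j\tau_j^2}=\frac{256\,\e^2}{L^2}\,\loss(z)^2\le\frac L4 .
\]
For large $L$ we have $k/2\le\tau_j$. So almost everywhere on $F$, the logarithm of the Jacobian of $\Phi$ is
\[
\sum_j\phi_jd_j\ln\Big(1+\frac k{2\tau_j}\Big)\ge\frac{4\e k}{L}\sum_j\phi_j\ge3\e k .
\]
Since $n\ge2d/\e$, we also have $(1-k/n)^{-d}\le e^{2kd/n}\le e^{\e k}$. Lemma~\ref{lem:dilate} now gives $\inf_x\Pr[\KM_x-x\in F]\le e^{-\e k}\le1/e$. Hence
\[
\Vobl\ge\Big(1-\frac1e\Big)\frac{L^{3/2}}{32\e}\ge\frac{L^{3/2}}{64\e}.
\]
This completes the proof of Theorem~\ref{thm:gap}.

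\end{document}
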